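# The Best Possible Prior for Variable Selection via the Prior LASSO Method

Claude

*Autonomous unpublished manuscript*

## Abstract

The prior LASSO (pLASSO) of Jiang, He and Zhang (2016) mixes the observed responses with responses predicted from earlier findings. One might expect that the best prior is the truth, and that a good enough prior lets pLASSO find every relevant variable. This paper shows that both expectations can fail, and determines what the best prior achieves. Consider a Gaussian design with $p/n\to\infty$, $\log p=o(n)$ and $s$ relevant variables, and let $m=n/\{2\log(p/n)\}$. In any canonical generalized linear model, the largest number of relevant variables selected under any prior and any tuning is asymptotic to $\min\{s,n,a^*m\}$, where $a^*\ge1$ solves $(1+\log a)/a=\min\{1,\log(p/s)/\log(p/n)\}$. For estimation, the best prior is the truth with all but about $m$ of its effects deleted. In linear regression with $2m$ equal effects, this truncated prior recovers half of them, whereas every accurate prior recovers a vanishing fraction.

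**Keywords:** Accessible model; Gaussian polytope; Phase transition; Planting

## 1 INTRODUCTION

Many traits examined in genome-wide association studies are influenced by a large number of variants with small effects. A single study can detect few of them, while the list of candidates reported by earlier studies keeps growing. Prior information is therefore most needed when there are more relevant variables than LASSO (Tibshirani, 1996) can handle alone.

Jiang et al. (2016) proposed pLASSO to use such information. They showed that it improves on LASSO when the prior is reliable, and took the true support as the best case. Their high-dimensional theory assumes an irrepresentable or a restricted eigenvalue condition, under which LASSO itself already works. Without these conditions a basic question remains: *how well can pLASSO do with the best possible prior, and which prior is that?*

Existing results cover neighboring questions. Sepehri and Harris (2017) showed that the signed models LASSO can select for some response are the faces of the convex hull of the signed predictors. When $s/n$ has a limit above $1/2$ and $p/n$ is a large enough constant, they proved that no model within distance $\epsilon n/\log n$ of the truth can be selected. Donoho and Tanner (2009) found that, for Gaussian designs, one given signed model ceases to be a face at size about $m=n/\{2\log(p/n)\}$. Neither result determines how much of a larger model can be selected. Su et al. (2017) and Wang et al. (2020) found the maximal power of LASSO when $n$, $p$ and $s$ are proportional, but for coefficients and noise independent of the design. The prior responses of Jiang et al. (2016) are fitted to the current data and do not have this form.

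In this paper we answer the question to first order, for Gaussian designs and every coefficient vector.

For selection, we find the largest number of relevant variables that any prior can bring into the model. Geometrically, this is the size of the largest face of a symmetric Gaussian polytope with vertices in a prescribed set. To our knowledge this size was unknown. It equals $m$ over a long range of $s$ and then rises to $n$ along an explicit curve. In linear regression, and over a wide range of $s$, we show that only priors that depend on the design can exceed $m$.

For estimation, the smallest attainable error is that of the best $m$-term approximation of the truth, and a truncated prior attains it. We also find the smallest error attainable with an accurate prior, which can be much larger. That the best surrogate may differ from the truth was found for ridgeless regression by Ildiz et al. (2025). Here the cause is the $L_1$ geometry, and the effect occurs with uncorrelated predictors.

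Technically, the main difficulty is to produce faces larger than $m$ inside a given set, because they are exponentially rare. We plant one such face and resample it. This device comes from Achlioptas and Coja-Oghlan (2008) and from the proof by Mossel et al. (2022) of the spread lemma of Alweiss et al. (2021). Our contribution is a planted distribution and an overlap bound that are sharp for all face sizes.

## 2 PRIOR LASSO

### 2.1 The Estimator

Let $X$ be the $n\times p$ design matrix, with columns $x_1,\dots,x_p$, and let $Y$ be the response. As in the high-dimensional theory of Jiang et al. (2016), there is no intercept. The loss of a canonical generalized linear model is
$$L(\beta;Y)=\frac1n\sum_{i=1}^n\big[b\{(X\beta)_i\}-Y_i(X\beta)_i\big],$$
where $b$ is twice continuously differentiable on $\mathbb R$ and $b''>0$. Write $\mu(\beta)$ for the vector with entries $b'\{(X\beta)_i\}$.

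A *prior* is a vector $\hat Y^p\in\mathbb R^n$, usually of the form $\mu(\hat\beta^p)$ for a *prior estimator* $\hat\beta^p$. For $\lambda>0$ and $\eta\ge0$, a pLASSO estimator $\hat\beta^{\lambda,\eta}$ minimizes
$$L(\beta;Y)+\eta L(\beta;\hat Y^p)+\lambda\|\beta\|_1. \tag{1}$$
Equivalently, it is a LASSO estimator with response $\tilde Y=(Y+\eta\hat Y^p)/(1+\eta)$ and penalty $\lambda/(1+\eta)$.

We write $J(\beta)$ for the support of $\beta$ and $\|\cdot\|$ for the Euclidean or operator norm. The true coefficient vector is $\beta_0$, with $S=J(\beta_0)$ and $s=|S|$.

### 2.2 Three Kinds of Prior

An *arbitrary* prior may depend on $X$, $Y$ and $\beta_0$ in any way. An *external* prior comes from a prior estimator that is independent of the current design, such as published effect sizes. An *accurate* prior is one with $\hat Y^p$ close to the true mean $\mu(\beta_0)$. In all three cases the tuning parameters may be chosen with knowledge of the data and the truth.

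## 3 THE END OF THE SOLUTION PATH

Following Sepehri and Harris (2017), call $\beta$ *accessible* if some $u\in\mathbb R^n$ satisfies
$$\|X^Tu\|_\infty\le1,\qquad x_j^Tu=\operatorname{sign}(\beta_j)\ \text{ for } j\in J(\beta). \tag{2}$$
Suppose that $p\ge n$, that any $n$ columns are linearly independent, and that no $u$ has $|x_j^Tu|=1$ for more than $n$ indices. The last two properties hold almost surely for a Gaussian design.

By linear programming duality, the basis pursuit problem $\min\{\|\beta\|_1:X\beta=y\}$ then has a unique solution $\mathrm{BP}(y)$, which has at most $n$ nonzero entries and is continuous in $y$. Moreover, $\beta$ is accessible if and only if $\beta=\mathrm{BP}(X\beta)$.

The stationarity condition for (1) is (2) with
$$u=(1+\eta)\{\tilde Y-\mu(\hat\beta^{\lambda,\eta})\}/(n\lambda). \tag{3}$$
Next let $\hat Y^p=\mu(\hat\beta^p)$. Divide (1) by $\eta$ and minimize subject to $X\beta=y$. The minimum is attained at $\mathrm{BP}(y)$ and is a finite convex function of $y$. As $\eta\to\infty$, it converges pointwise to $n^{-1}\sum_i\{b(y_i)-\hat Y^p_iy_i\}$, whose unique minimizer is $X\hat\beta^p$. By convexity, minimizers exist for large $\eta$ and converge to this point. This gives the following.

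**Proposition 1.** *Every pLASSO estimator is accessible. If $\hat Y^p=\mu(\hat\beta^p)$ and $\lambda$ is fixed, then $\hat\beta^{\lambda,\eta}\to\mathrm{BP}(X\hat\beta^p)$ as $\eta\to\infty$.*

Thus complete trust in a prior estimator returns that estimator exactly when it is accessible. Optimizing over priors is the same as optimizing over accessible vectors, whatever the function $b$.

## 4 THEORETICAL PROPERTIES

Sections 4.1 and 4.2 treat selection, and Sections 4.3 and 4.4 treat estimation. The proofs are in the Appendix. We use two conditions.

**Condition A:** The entries of $X$ are independent $N(0,1)$ variables, $p/n\to\infty$ and $\log p=o(n)$. The vector $\beta_0\neq0$ is deterministic and may change with $n$.

**Condition B:** $b(\theta)=\theta^2/2$ and $Y=X\beta_0+\varepsilon$, where $\varepsilon$ is independent of $X$ and may be zero.

No sparsity is assumed. Put
$$\Lambda=\log(p/n),\qquad m=\frac{n}{2\Lambda},\qquad \rho=\frac{\log(p/s)}{\Lambda}.$$
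Both $\Lambda$ and $m$ tend to infinity. Throughout, $\delta\in(0,1)$ is an arbitrary constant, and "w.h.p." means with probability tending to one.

### 4.1 Selection with an Arbitrary Prior

The function $\psi(a)=(1+\log a)/a$ decreases from $1$ to $0$ on $[1,\infty]$. Define $a^*\in[1,\infty]$ and $k^*$ by
$$\psi(a^*)=\min(1,\rho),\qquad k^*=\min\{s,\ n,\ a^*m\}. \tag{4}$$

**Theorem 1.** *Assume Condition A. Let $K$ be the maximum of $|J(\hat\beta^{\lambda,\eta})\cap S|$ over all priors and all $\lambda,\eta$. Then $K/k^*\to1$ in probability. The same holds if the prior must have the form $\mu(\hat\beta^p)$ and only variables with the correct sign are counted.*

Since accessibility does not involve $\beta_0$, the theorem applies to any deterministic list of variables in place of $S$. Some values follow.

| Size of the list | First-order value of $K$ |
|---|---|
| $s\le m$ | $s$ |
| $m\le s\le n(p/n)^{o(1)}$ | $m$ |
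| $s=\sqrt{np}$ | about $5.36\,m$ |
| $s=p/\Lambda^c$, $c>0$ | $n\min\{1,1/(2c)\}$ |

The first row is the known range of Donoho and Tanner (2009). The second shows that, beyond this range, the freedom to choose among exponentially many subsets and signs at first gains nothing. The last shows that a list containing a fraction $\Lambda^{-1/2}$ of the variables can supply almost all of the $n$ variables that LASSO is able to select.

### 4.2 Selection with an External Prior

The priors that exceed $m$ in Theorem 1 exploit chance correlations in $X$. The next result shows that this is necessary when $\rho$ stays away from zero.

**Theorem 2.** *Assume Conditions A and B and $\liminf\rho>0$. Let $\hat Y^p=X\hat\beta^p$, with $(\hat\beta^p,\varepsilon)$ independent of $X$. Then w.h.p.*
$$\sup_{\lambda,\eta}|J(\hat\beta^{\lambda,\eta})\cap S|\le(1+\delta)m.$$

By Theorem 3(b) below, external priors attain $\min(s,m)$ to first order. In this range, $a^*$ is therefore exactly the factor gained by letting the prior depend on the design.

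### 4.3 The Smallest Estimation Error

Label the variables so that $|\beta_{0,1}|\ge\dots\ge|\beta_{0,p}|$, and let
$$V(x)=\sum_{j>x}\beta_{0,j}^2$$
be the squared error left after keeping the $\lfloor x\rfloor$ largest effects.

**Theorem 3.** *Assume Condition A.*

*(a) W.h.p., for all priors and all $\lambda,\eta$,*
$$\|\hat\beta^{\lambda,\eta}-\beta_0\|^2\ge(1-\delta)\,V\{(1+\delta)m\}.$$

*(b) Let $\mathcal S^p$ be a deterministic set of at most $(1-\delta)m$ variables. W.h.p., every prior estimator supported on $\mathcal S^p$ satisfies $\hat\beta^{\lambda,\eta}\to\hat\beta^p$ as $\eta\to\infty$. In particular, truncating $\beta_0$ to its $\lfloor(1-\delta)m\rfloor$ largest effects gives a prior with limiting squared error $V\{(1-\delta)m\}$.*

Part (b) combines Proposition 1 with the standard recovery threshold. Part (a) shows that this simple prior cannot be beaten. The extra variables that Theorem 1 makes available carry a negligible share of the signal.

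### 4.4 Accurate Priors

The oracle inequalities of Jiang et al. (2016) are strongest at $\hat Y^p=\mu(\beta_0)$, where their bounds vanish as $\eta\to\infty$. Their restricted eigenvalue condition implies that $\beta_0$ is accessible. To describe the general case, define
$$R(x)=\min_{k\in\mathbb Z,\ 0\le k<xm}\ \frac{V(k)}{x-k/m},\qquad x>0. \tag{5}$$

**Theorem 4.** *Assume Condition A.*

*(a) Assume also Condition B, and let $\epsilon_n\to0$. W.h.p., for all $\lambda,\eta$ and all priors with $n^{-1}\|\hat Y^p-X\beta_0\|^2\le\epsilon_nR(1+\delta)$,*
$$\|\hat\beta^{\lambda,\eta}-\beta_0\|^2\ge R(1+\delta).$$

*(b) If $\hat Y^p=\mu(\beta_0)$, then w.h.p. $\lim_{\eta\to\infty}\|\hat\beta^{\lambda,\eta}-\beta_0\|^2\le R(1-\delta)$.*

The best prior thus has error about $V(m)$, while the true prior has error about $\min_{k<m}V(k)/(1-k/m)$.

We have $R(1)=m\theta^2$, where $\theta$ is the largest root of $\sum_j\min(\beta_{0,j}^2,\theta^2)=m\theta^2$. This is the formal sparse limit of the state evolution equation for LASSO with proportional dimensions (Bayati and Montanari, 2012; Donoho et al., 2011). Bounds like (b) with unspecified constants go back to Wojtaszczyk (2010). What is needed here is the uniformity in (a), which covers every tuning and every accurate prior, including priors fitted to the current data.

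## 5 EXAMPLES

### 5.1 Equal Effects

**Corollary 1.** *Assume Conditions A and B. Suppose that the nonzero entries of $\beta_0$ have equal magnitude and $s/m\to c\in(1,\infty)$.*

*(a) Over all priors and tunings, the largest fraction of $S$ selected tends to $1/c$, and the infimum of $\|\hat\beta^{\lambda,\eta}-\beta_0\|^2/\|\beta_0\|^2$ tends to $1-1/c$, in probability.*

*(b) Let $\epsilon_n\to0$. Uniformly over $\lambda,\eta$ and priors with $n^{-1}\|\hat Y^p-X\beta_0\|^2\le\epsilon_n\|\beta_0\|^2$,*
$$|J(\hat\beta^{\lambda,\eta})\cap S|=o_P(s),\qquad \|\hat\beta^{\lambda,\eta}-\beta_0\|^2\ge\{1-o_P(1)\}\|\beta_0\|^2 .$$

This applies to the way Jiang et al. (2016) construct a prior from a set $\mathcal S^p$. With a large penalty outside $\mathcal S^p$, their prior estimator is least squares on $\mathcal S^p$. Let $\varepsilon\sim N(0,\sigma^2I)$ with $\sigma=O(\|\beta_0\|)$.

On the one hand, take $\mathcal S^p=S$. Then $n^{-1}\|\hat Y^p-X\beta_0\|^2=O_P(\sigma^2s/n)=o_P(\|\beta_0\|^2)$, so (b) applies. Although it is given the true support, pLASSO selects almost none of it and does no better than the zero vector.

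On the other hand, keep only $\lfloor(1-\delta)m\rfloor$ variables of $S$. The squared error of least squares on these coordinates is $O_P\{(\sigma^2+\|\beta_0\|^2)m/n\}=o_P(\|\beta_0\|^2)$. By Theorem 3(b), pLASSO with large $\eta$ selects all of them and has relative error $1-(1-\delta)/c+o_P(1)$. Deleting correct variables from a correct list makes pLASSO nearly optimal.

### 5.2 Decaying Effects

Assume Conditions A and B, and let $\beta_{0,j}^2=j^{-\alpha}$ with $\alpha>1$. Then $V(ym)/V(m)\to y^{1-\alpha}$ for $y>0$, and hence
$$\frac{R(x)}{V(m)}\to\min_{0<y<x}\frac{y^{1-\alpha}}{x-y}=x^{-\alpha}\frac{\alpha^\alpha}{(\alpha-1)^{\alpha-1}}.$$
By Theorems 3 and 4, the optimally tuned error under the true prior exceeds that under the best prior by the limiting factor $\alpha^\alpha/(\alpha-1)^{\alpha-1}$. For $|\beta_{0,j}|=1/j$, this factor is $4$.

## 6 DISCUSSION

### 6.1 Summary

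A prior enters pLASSO only through the response, so it can choose among the accessible vectors but cannot add to them. We have determined how close this set comes to any given truth, both in support and in Euclidean distance. The upper bound in Theorem 1 and the lower bound in Theorem 3(a) apply equally to other methods that run LASSO on a modified response, such as the preconditioning of Paul et al. (2008).

### 6.2 Tuning and Weighted Penalties

Tuning $\eta$ protects against a wrong prior, but Corollary 1 shows that it does not protect against a correct prior that is too long. This suggests treating the length of the prior list as a further tuning parameter. Weighted penalties, as in the adaptive variants studied by Jiang et al. (2016), change condition (2) and are not subject to our bounds.

### 6.3 Limitations

The results are first order, with error terms that decay slowly in $\log(p/n)$, so $m$ is only a rough guide in finite samples. We have not treated correlated or discrete predictors. Theorems 2 and 4(a) are proved for linear regression only. When $a^*>1$, the proof of Theorem 1 gives no efficient way to find the optimal prior.

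## 7 APPENDIX

We take $n$ large throughout. Define
$$t_-^2=2\Lambda-\log\Lambda-4\log\log\Lambda,\qquad t_+^2=2\Lambda-\log\Lambda+2\log\log\Lambda .$$
For a set $A$ of columns, $\bar x_A$ is their mean and $\tau_A$ is the distance from the origin to their affine hull. The orthogonal projection onto a subspace $W$ is $P_W$. The lemmas are collected in Section 7.6, and Lemmas 1–5 do not rely on any of the theorems.

We use two published results about a $d\times k$ matrix $G$ with independent $N(0,1)$ entries. First, for $x>0$, with probability at least $1-2e^{-x^2/2}$,
$$\sqrt d-\sqrt k-x\le\|Gw\|\le\sqrt d+\sqrt k+x\quad\text{for all unit } w \tag{A.1}$$
(Davidson and Szarek, 2001). Second, let $\mathcal C$ be a compact set of unit vectors, let $\varphi$ be continuous, and let $g_1\in\mathbb R^d$ and $g_2\in\mathbb R^k$ be independent standard Gaussian vectors. Then
$$P\Big(\min_{w\in\mathcal C}\{\|Gw\|+\varphi(w)\}<x\Big)\le2P\Big(\min_{w\in\mathcal C}\{\|g_1\|-g_2^Tw+\varphi(w)\}\le x\Big) \tag{A.2}$$
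(Gordon, 1988; Thrampoulidis et al., 2015). We also use the elementary bound
$$E(|\xi|-x)_+^2\le2x^{-3}e^{-x^2/2},\qquad \xi\sim N(0,1),\ x>0. \tag{A.3}$$

Under Condition B, a simultaneous rotation of $X$, $\varepsilon$ and $\hat Y^p$ leaves pLASSO unchanged. Applying an independent uniform rotation, we may assume that $\varepsilon$ is a scalar multiple of a vector $x_0\sim N(0,I_n)$ independent of $X$.

### 7.1 Proof of Theorem 1

By Proposition 1, it suffices to study accessible vectors. After changing signs of columns, assume $\beta_0\ge0$.

For an integer $N\in[m,n]$, put
$$a=N/m\in[1,2\Lambda],\qquad M=\frac n2(1+\log a).$$
Since $N/n=a/(2\Lambda)$, considering $a\le\sqrt\Lambda$ and $a>\sqrt\Lambda$ separately gives, uniformly in $N$,
$$\sqrt{nN}+N\log\log\Lambda+\log n=o(M). \tag{A.4}$$
Direct calculation also gives
$$N\log(p/s)=\frac{\rho}{\psi(a)}M,\qquad \frac{\psi(x)}{\psi\{(1+\delta)x\}}\ge c_\delta:=\frac{1+\delta}{1+\log(1+\delta)}>1\quad(1\le x<\infty). \tag{A.5}$$

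#### 7.1.1 Step 1: The upper bound

Always $K\le\min(s,n)$. We may thus assume that $a^*<\infty$ and $N=\lceil(1+\delta)a^*m\rceil\le\min(s,n)$, and must show that $K<N$ w.h.p.

If $K\ge N$, then $N$ signed columns from $S$ lie in a hyperplane $\{x:u^Tx=1\}$ with $\|X^Tu\|_\infty\le1$. On the event of Lemma 3, their affine hull is at distance at least $t_-$ from the origin. By Lemma 1,
$$P(K\ge N)\le o(1)+2^N\binom sN P(\chi^2_{n-N+1}\ge Nt_-^2).$$
Chernoff's bound gives $P(\chi_d^2\ge x)\le a^{d/2}\exp\{-x/2+x/(2a)\}$, and $Nt_-^2/a\le n$. The logarithm of the last term is therefore at most
$$\begin{aligned}
&N\log\frac{2es}N+\frac{n-N+1}2\log a+\frac n2-\frac{Nt_-^2}2\\
&\quad=M-N\log\frac ps+N\log\frac{2en}N+\frac N2\log\frac n{2N}+\frac12\log a+2N\log\log\Lambda .
\end{aligned}$$
The last four terms are $o(M)$ by (A.4). Since $\rho\ge\psi(a^*)\ge c_\delta\psi(a)$, the total is at most $\{1-c_\delta+o(1)\}M\to-\infty$.

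#### 7.1.2 Step 2: Planting and resampling

Call a set $B$ a *face* if some $u$ has $x_j^Tu=1$ for $j\in B$ and $|x_j^Tu|\le1$ for all $j$. For the lower bound we need a large face inside $S$.

If $k^*\le(1+\delta)^3m$, Lemma 5(b) gives w.h.p. a face of size $\min\{s,\lfloor(1-\delta)m\rfloor\}\ge(1-5\delta)k^*$.

Otherwise take $N=\lfloor k^*/(1+\delta)\rfloor$. Then $a\ge1+\delta$, $(1+\delta)a\le a^*$ and $N\le n/(1+\delta)$. Also $\rho=\psi(a^*)$ because $a^*>1$. By (A.5),
$$N\log(p/s)\le M/c_\delta. \tag{A.6}$$

Construct a matrix $X^+$ with $p+N$ columns as follows. Fix a list $S^+$ of $s+N$ indices and choose a uniformly random $N$-subset $T$ of it. Draw independent standard Gaussian columns, conditioned on $\tau_T\ge t_+$. Let $\pi$ be the unconditional probability of this event.

For an $N$-subset $B$ of $S^+$, put $Z_B=I(\tau_B\ge t_+)/\pi$, and let $\bar Z$ be the average of the $Z_B$. Then $\bar Z$ is the density of $X^+$ with respect to the standard Gaussian law. Hence
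$$P(\bar Z\le x)\le x\quad\text{for all }x>0. \tag{A.7}$$
Given $X^+$, the set $T$ equals $B$ with probability proportional to $Z_B$. Let $T'$ be a conditionally independent draw from this distribution.

By Lemma 4, $T$ is w.h.p. a face of $X^+$. So is $T'$, because $(T',X^+)$ and $(T,X^+)$ have the same law. Now delete the columns in $T$. What remains is an $n\times p$ standard Gaussian matrix with a list of size $s$, and $T'\setminus T$ is w.h.p. a face inside that list. As $\delta$ is arbitrary, the theorem follows once we show that
$$|T\cap T'|<\delta N\quad\text{w.h.p.} \tag{A.8}$$

#### 7.1.3 Step 3: The overlap

Let $\bar Z_\delta$ be the contribution to $\bar Z$ of the sets $B$ with $|B\cap T|\ge\delta N$. Given $(T,X^+)$, the probability that $|T\cap T'|\ge\delta N$ is $\bar Z_\delta/\bar Z$. By (A.7), it suffices to prove that $\bar Z_\delta\to0$ in probability.

Put $a'=Nt_+^2/n$, so that $1+\delta/2\le a'\le a$ and $a'/a\to1$. We claim that w.h.p. every nonempty $A\subset T$, with $j=|A|$ and $q=j/N$, satisfies
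$$j\tau_A^2\le y_j:=n(qa'+1-q)+25\sqrt{nN}. \tag{A.9}$$
Let $W$ be the span of the vectors $x_i-\bar x_T$, $i\in T$. Then
$$\tau_A^2\le\|\bar x_A\|^2=\tau_T^2+\|\bar x_A-\bar x_T+P_W\bar x_T\|^2 .$$
On $[a'n,\infty)$, the logarithmic derivative of the $\chi^2_{n-N+1}$ density is at most $1/(2+\delta)-1/2<0$. Thus $N\tau_T^2=a'n+O_P(1)$.

By Lemma 1, the conditioning does not affect the other terms. In particular, $\sqrt j(\bar x_A-\bar x_T)\sim N(0,(1-q)I_n)$ and $N\|P_W\bar x_T\|^2\sim\chi^2_{N-1}$. By Gaussian concentration and a union bound over the $2^N$ subsets, w.h.p.
$$\sqrt j\,\|\bar x_A-\bar x_T\|\le\sqrt{(1-q)n}+2\sqrt N,\qquad \sqrt j\,\|P_W\bar x_T\|\le2\sqrt N$$
for all $A$. The square of the sum of these bounds is at most $(1-q)n+24\sqrt{nN}$, which proves (A.9).

Condition on $T$ and its columns, and suppose that (A.9) holds. If $B\cap T=A$, the conditional mean of $Z_B$ is $F_j(\tau_A)/\pi$, where $F_j$ is the nondecreasing function of Lemma 2 with $t=t_+$. Under the standard Gaussian law, $F_j(\tau_A)$ has mean $\pi$. Therefore $F_j(x)P(\chi^2_{n-j+1}\ge jx^2)\le\pi$ for every $x\ge0$, and the conditional mean of $Z_B$ is at most $1/P(\chi^2_{n-j+1}\ge y_j)$.

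For $d\ge2$, the tail $P(\chi^2_d\ge y)$ is at least twice the density at $y$. Together with $\Gamma(x)\le e(x/e)^x$ for $x\ge1$, this gives
$$-\log P(\chi^2_d\ge y)\le\frac{y-d}2-\frac d2\log\frac yd+\log\frac{ey}2 .$$
Take $d=n-j+1$ and $y=y_j$. Then $n-N\le d\le n$ and $y_j/d\ge qa'+1-q\ge(a')^q$. By (A.4), uniformly in $j$,
$$\begin{aligned}
-\log P(\chi^2_d\ge y_j)&\le q\Big\{\frac{Nt_+^2}2-\frac n2-\frac{n-N}2\log a'\Big\}+o(M)\\
&=q\Big\{N\Lambda-M+\frac N2\log\frac{a'}\Lambda\Big\}+o(M)\\
&\le q(N\Lambda-M)+o(M),
\end{aligned}$$
where the last step uses $a'\le2\Lambda$.

The fraction of sets $B$ with $|B\cap T|=j$ is at most $2^N(n/s)^j$, and $\Lambda+\log(n/s)=\log(p/s)$. By (A.6), the conditional mean of $\bar Z_\delta$ is at most
$$\sum_{\delta N\le j\le N}\exp\Big[\frac jN\Big\{N\log\frac ps-M\Big\}+o(M)\Big]\le\exp\{-\delta(1-c_\delta^{-1})M+o(M)\}\to0 .$$
Markov's inequality gives $\bar Z_\delta\to0$ in probability, and hence (A.8). ∎

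### 7.2 Proof of Theorem 2

Condition on $\hat\beta^p$. We may assume that $\hat\beta=\hat\beta^{\lambda,\eta}\ne0$. Apply Lemma 6 with $U=\operatorname{span}(\beta_0,\hat\beta^p)$, $v=(\beta_0+\eta\hat\beta^p)/(1+\eta)$, $\nu x_0=\varepsilon/(1+\eta)$, $e=0$ and $u$ from (3). The residual is nonzero, so $Q>0$. Since $|J\cap H|\le\{1+o(1)\}m$ and $\delta$ is arbitrary, it suffices to exclude a set $A\subset(J\cap S)\setminus H$ of size $k=\lceil\delta m\rceil$.

Choose a constant $\rho_0\in(0,1)$ with $\rho\ge\rho_0$. The logarithm of the number of $k$-subsets of $S\setminus H$ is at most
$$k\log(es/k)\le\{\delta(1-\rho_0)+o(1)\}n/2.$$
For each such subset $A$, let $W_A$ be the span of $x_0$, the columns in $H$, and the vectors $X_{A^c}v'_{A^c}$, $v'\in U$. This space has dimension $o(n)$ and is independent of $X_A$. By (A.1) and a union bound, w.h.p. all these sets satisfy
$$\|X_A\|=O(\sqrt n),\qquad \|P_{W_A}X_A\|\le\{\sqrt{\delta(1-\rho_0)}+o(1)\}\sqrt n .$$

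Suppose that $A\subset J$. The vector $y$ of Lemma 6 satisfies $y-X_Av_A\in W_A$, and $\|X_Av_A\|=o(\sqrt nQ)$ by part (a) of that lemma. By part (b), $u/\|u\|$ is within $o(1)$ of $W_A$. Hence
$$\|X_A^Tu\|/\|u\|\le\{\sqrt{\delta(1-\rho_0)}+o(1)\}\sqrt n .$$
By (2) and Lemma 3, the left side is at least $\sqrt k\,t_-=\{\sqrt\delta+o(1)\}\sqrt n$. This is a contradiction. ∎

### 7.3 Proof of Theorem 3

Let $k=\lfloor(1+\delta)m\rfloor$ and $s_1=\lceil n\Lambda\rceil$. For the list $\{1,\dots,s_1\}$ we have $a^*\to1$. By Theorem 1, w.h.p. every pLASSO support contains at most $k$ indices of this list. It contains at most $n$ others. Therefore
$$\|\hat\beta^{\lambda,\eta}-\beta_0\|^2\ge V(k)-n\beta_{0,s_1}^2\ge V(k)\Big(1-\frac n{s_1-k}\Big),$$
which proves (a). Part (b) follows from Lemma 5(b) and Proposition 1. ∎

### 7.4 Proof of Theorem 4

We use Lemma 6 with $U=\operatorname{span}(\beta_0)$ and $v=\beta_0$, so that $D=\|\hat\beta-\beta_0\|$.

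For (a), let $\hat\beta=\hat\beta^{\lambda,\eta}$. Then $\tilde Y=X\beta_0+\nu x_0+e$ with $e=\eta(\hat Y^p-X\beta_0)/(1+\eta)$. By (5) and Theorem 3(a), w.h.p.
$$R(1+\delta)\le(2/\delta)V\{(1+\delta/2)m\}\le4D^2/\delta .$$
Thus $\|e\|=o(\sqrt nD)$. The claim is immediate if $D=0$ or $\hat\beta=0$, and otherwise Lemma 6 applies.

Put $A=J\cap H$ and $k=|A|$, so that $k<(1+\delta)m$. Since $\|z_A\|=\sqrt k$ and $Q\ge D$, part (c) of the lemma gives
$$\|(\beta_0-\hat\beta)_A\|^2\ge\{k/m-o(1)\}_+Q^2\ge\{k/m-o(1)\}D^2 .$$
By part (a), $\sum_{j\notin J}\beta_{0,j}^2\ge V(k)-o(D^2)$. These two contributions to $D^2$ come from disjoint coordinates. Hence $V(k)\le\{1+o(1)-k/m\}D^2$, and so $D^2\ge R(1+\delta)$.

For (b), the limit is $\hat\beta=\mathrm{BP}(X\beta_0)$, which is accessible and almost surely nonzero. Assume $D>0$, and apply Lemma 6 with $\nu=0$, $e=0$ and $r=0$. For $j\in H$ we have $\hat\beta_j+\theta z_j=\beta_{0,j}-\Delta_j$, $\hat\beta_jz_j\ge0$ and $|z_j|\le1$. It follows that
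$$|\beta_{0,j}-\hat\beta_j|\le\theta|z_j|+|\Delta_j|\le\min(\theta,|\beta_{0,j}|)+2|\Delta_j| .$$
For any $k\le m$, the set $H$ contains the $k$ largest effects. Part (b) of the lemma then yields
$$\{1-o(1)\}D\le\|w\|\le\{k\theta^2+V(k)\}^{1/2}+o(D).$$
Since $\theta^2=\{1+o(1)\}D^2/m$, we obtain $(1-\delta-k/m)D^2\le V(k)$ for all $k\le m$. Thus $D^2\le R(1-\delta)$. ∎

### 7.5 Proof of Corollary 1

Part (a) follows from Theorems 1 and 3.

For (b), let $\beta_*$ be the common magnitude and take $1+\delta<c$. The minimum in (5) is at $k=0$, so $R(1+\delta)=s\beta_*^2/(1+\delta)$. Theorem 4(a) gives the bound on the error.

If $\hat\beta\ne0$, then in the proof of that theorem $S\subset H$ and
$$\theta\ge\{1-o(1)\}Q/\sqrt m\ge\{\sqrt{c/(1+\delta)}-o(1)\}\beta_* .$$
Each $j\in J\cap S$ therefore has
$$|\Delta_j|\ge|\hat\beta_j+\theta z_j|-\beta_*\ge\theta-\beta_*\ge c'Q/\sqrt m$$
for a constant $c'>0$. Since $\|\Delta\|=o(Q)$, there are $o(m)$ such indices. ∎

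### 7.6 Lemmas

**Lemma 1.** *Let $T$ index $N\le n$ independent standard Gaussian columns, and let $W$ be the span of $x_i-\bar x_T$, $i\in T$. Then $N\tau_T^2\sim\chi^2_{n-N+1}$, independently of $\big((x_i-\bar x_T)_{i\in T},\,P_W\bar x_T\big)$.*

*Proof.* The mean $\bar x_T\sim N(0,I_n/N)$ is independent of the centered columns. Given these, $W$ has dimension $N-1$, and $\tau_T=\|P_{W^\perp}\bar x_T\|$ is independent of $P_W\bar x_T$. ∎

**Lemma 2.** *Let $A\subset B$ index independent standard Gaussian columns, with $1\le j=|A|\le N=|B|\le n$, and let $t>0$. Then $P(\tau_B\ge t\mid X_A)=F_j(\tau_A)$ for a nondecreasing function $F_j$.*

*Proof.* Assume $j<N$. Projecting orthogonally along directions parallel to the affine hull of $B$ does not change $\tau_B$.

First project along the directions of the affine hull of $A$. This hull becomes a point of norm $\tau_A$, and the other columns remain standard Gaussian. By rotational invariance, the point may be replaced by $\tau_A\omega$, with $\omega$ an independent uniform unit vector.

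Next condition on the other columns and project along the directions of their affine hull. We obtain a fixed point $z$ and a point $\tau_A\omega'$ in $\mathbb R^{n-N+2}$, where the direction of $\omega'$ is uniform and independent of its length. Now $\tau_B$ is the distance from the origin to the line through these two points.

If either point has norm below $t$, then $\tau_B<t$. Otherwise write the norms of $\tau_A\omega'$ and $z$ as $t/\cos\alpha$ and $t/\cos\alpha'$, with $\alpha,\alpha'\in[0,\pi/2)$, and let $\vartheta$ be the angle between them. Then
$$\frac{\tau_B^2}{t^2}=\frac{\sin^2\vartheta}{\cos^2\alpha+\cos^2\alpha'-2\cos\alpha\cos\alpha'\cos\vartheta}.$$
Thus $\tau_B\ge t$ if and only if $(\cos\vartheta-\cos\alpha\cos\alpha')^2\le\sin^2\alpha\sin^2\alpha'$, that is, $|\alpha-\alpha'|\le\vartheta\le\alpha+\alpha'$.

The density of $\vartheta$ is proportional to $\sin^{n-N}\vartheta$, and $\sin(\alpha+\alpha')\ge\sin|\alpha-\alpha'|$. Differentiating shows that the probability of this interval is nondecreasing in $\alpha$, and hence in $\tau_A$. ∎

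The next lemma is a sharp form of the inradius bound of Gluskin (1989). Its proof uses the classical integral for the expected number of facets; see Böröczky et al. (2018).

**Lemma 3.** *W.h.p., $\|X^Tu\|_\infty\le1$ implies $\|u\|\le1/t_-$.*

*Proof.* The norm is maximized over this polytope at a vertex, which solves $x_j^Tu=\pm1$ for $n$ indices. For fixed indices and signs, $\tau=1/\|u\|$ satisfies $n\tau^2\sim\chi_1^2$ by Lemma 1. Given these columns, the other constraints hold with probability $\{1-2\bar\Phi(\tau)\}^{p-n}\le e^{-p\bar\Phi(\tau)}$, where $\bar\Phi$ is the standard normal tail. The failure probability is thus at most
$$\sqrt n\int_0^{t_-}\Big\{\frac{2ep}n\,e^{-\tau^2/2}e^{-y(\tau)}\Big\}^nd\tau,\qquad y(\tau)=\frac pn\bar\Phi(\tau).$$
On $[0,t_-]$ we have $e^{-\tau^2/2}\le C\sqrt\Lambda\,\bar\Phi(\tau)$ for an absolute constant $C$. Hence $y(\tau)\ge y(t_-)\ge(\log\Lambda)^2/C$. The term in braces is at most $2eC\sqrt\Lambda\,y(\tau)e^{-y(\tau)}\le1/\Lambda$, so the bound tends to zero. ∎

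**Lemma 4.** *Fix $N\le n/(1+\delta)$ linearly independent columns, indexed by $T$, with $\tau_T\ge t_+$. Append $p$ independent standard Gaussian columns. Then $T$ is a face with probability $1-o(1)$, uniformly in the fixed columns.*

*Proof.* Write $t=t_+$. The shortest solution $u_0$ of $X_T^Tu=\mathbf 1$ lies in the column space of $X_T$ and has norm $1/\tau_T$. Take $u=u_0+w/\tau_T$, with $w$ orthogonal to that space. The inner products of $u$ with the appended columns form the vector $(g+G^Tw)/\tau_T$, where $g\in\mathbb R^p$ and $G\in\mathbb R^{(n-N)\times p}$ are independent and standard Gaussian.

It suffices that $\min_w\|g+G^Tw\|_\infty\le t$. By duality, if this fails then the kernel of $G$ meets
$$\mathcal C=\{h:\|h\|=1,\ g^Th\ge t\|h\|_1\}.$$
For $h\in\mathcal C$,
$$g_2^Th\le(g_2+tg)^Th-t^2\|h\|_1\le\big\|(|g_2+tg|-t^2)_+\big\| .$$
By (A.3) and $t^4/(1+t^2)\ge t^2-1$, the square of the right side has mean $O(pe^{-t^2/2}/t)=O(n/\log\Lambda)=o(n-N)$. Apply (A.2) conditionally on $g$, with $\varphi=0$ and $x=1$. Since $\|g_1\|^2/(n-N)\to1$ in probability, the kernel misses $\mathcal C$ w.h.p. ∎

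The next lemma uses (A.2) in the manner of Koehler et al. (2021) and Wang et al. (2021). Let $\bar X=(x_0,X)$, with coordinates indexed by $0,\dots,p$, and write $H^c=\{1,\dots,p\}\setminus H$.

**Lemma 5.** *Let $H\subset\{1,\dots,p\}$ with $|H|\le3n/\sqrt\Lambda$, and let $U\subset\mathbb R^p$ be a subspace of dimension at most two, both deterministic. Put $\zeta=\Lambda^{-1/5}$.*

*(a) W.h.p., for all $w\in\mathbb R^{p+1}$ and $v\in U$,*
$$\|\bar Xw\|+\sqrt{2\Lambda}\,\|w_{H^c}-v_{H^c}\|_1+\zeta\sqrt n\,\|v_{H^c}\|\ge(1-\zeta)\sqrt n\,\|w\| .$$

*(b) If $|H|\le(1-\delta)m$, then w.h.p. every vector supported on $H$ is accessible.*

*Proof.* Let $\varphi(w)$ be the minimum over $v\in U$ of the sum of the second and third terms in (a). This is a seminorm. Let $g'$ equal $g_2$ clipped to $[-\sqrt{2\Lambda},\sqrt{2\Lambda}]$ on $H^c$, and zero elsewhere. By (A.3),
$$E\|g_2-g'\|^2=O(n/\sqrt\Lambda)=o(\zeta^2n).$$
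The projection of $g'_{H^c}$ onto $\{v_{H^c}:v\in U\}$ has expected squared norm at most $2$, and $\zeta\sqrt n\to\infty$. Hence w.h.p. $g_2^Tw\le\zeta\sqrt n/3+\varphi(w)$ for all unit $w$, and $\|g_1\|\ge(1-\zeta/3)\sqrt n$. Now (A.2) and homogeneity give (a).

For (b), let $Xh=0$ with $h\ne0$. Taking $w=(0,h)$ and $v=0$ gives
$$\|h_{H^c}\|_1\ge(1-\zeta)\sqrt m\,\|h\|>\|h_H\|_1.$$
Thus $\|\beta+h\|_1>\|\beta\|_1$ for every $\beta$ supported on $H$, so $\beta=\mathrm{BP}(X\beta)$. ∎

**Lemma 6.** *Let $U\subset\mathbb R^p$ be a deterministic subspace of dimension at most two, and let $\epsilon'_n\to0$. There is a deterministic set $H$ of size $2\lceil n/\sqrt\Lambda\rceil$, consisting of the largest coordinates of a spanning vector when $\dim U=1$, for which the following holds w.h.p.*

*Let $v\in U$, $\nu\in\mathbb R$ and $e\in\mathbb R^n$. Let $\hat\beta\ne0$ and $u$ satisfy (2), and suppose that $r=Xv+\nu x_0+e-X\hat\beta$ is a nonnegative multiple of $u$. Put*
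$$J=J(\hat\beta),\quad z=X^Tu,\quad D=\|v-\hat\beta\|,\quad Q=(D^2+\nu^2)^{1/2},$$
$$w=\big(\nu,\ (v-\hat\beta)_H,\ v_{H^c}\big),\quad y=\bar Xw .$$
*If $Q>0$ and $\|e\|\le\epsilon_n'\sqrt nQ$, then, uniformly over these choices:*

*(a) $|J\cap H|\le\{1+o(1)\}m$ and $\|v_{J\setminus H}\|=o(D)$.*

*(b) $\|w\|=\{1+o(1)\}Q$ and $\big\|y-\sqrt nQ\,u/\|u\|\big\|=o(\sqrt nQ)$.*

*(c) $(v-\hat\beta)_H=\theta z_H+\Delta$, where $\|\Delta\|=o(Q)$ and $\theta\ge\{1-o(1)\}Q/\sqrt m$. If $r=0$, then $\theta=\{1+o(1)\}Q/\sqrt m$.*

*Proof.* Any set $I$ of at least two coordinates contains a pair $B$ such that
$$\|v_I\|_\infty\le2\|v_B\|_\infty\quad\text{for all }v\in U.$$
To see this, write $v_j=c_j^T\alpha$ with fixed $c_j\in\mathbb R^2$. If the $c_j$, $j\in I$, span $\mathbb R^2$, take a pair with the largest absolute determinant and use Cramer's rule. Otherwise take the two longest.

Remove such pairs successively from $\{1,\dots,p\}$. Let $H$ be the union of the first $h=\lceil n/\sqrt\Lambda\rceil$ pairs, and $H_1$ the union of the first $h_1=\lceil n\Lambda\rceil$ pairs. By Theorem 1, w.h.p. every accessible support has $|J\cap H_1|\le\{1+o(1)\}m\le2m$.

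At least $h-2m$ pairs of $H$ then avoid $J$, and each contributes at least $\|v_{H^c}\|_\infty^2/4$ to $D^2$. The same argument applies to $H_1$. Since $|J|\le n$,
$$\|v_{J\setminus H}\|^2\le2m\,\frac{4D^2}{h-2m}+n\,\frac{4D^2}{h_1-2m}=o(D^2).$$
This proves (a). It also gives $\|v_{H^c}\|^2\le\|(v-\hat\beta)_{H^c}\|^2+o(D^2)$, and hence $\|w\|\le\{1+o(1)\}Q$.

Applying Lemma 5(a) to the vector $(\nu,v-\hat\beta)$ gives
$$\|r\|+\sqrt{2\Lambda}\,\|\hat\beta_{H^c}\|_1\ge\{1-o(1)\}\sqrt nQ. \tag{A.10}$$
Since $y=r-e+X_{H^c}\hat\beta_{H^c}$, it follows from (2), Lemma 3 and (A.10) that
$$\frac{u^Ty}{\|u\|}=\|r\|+\frac{\|\hat\beta_{H^c}\|_1}{\|u\|}+o(\sqrt nQ)\ge\{1-o(1)\}\sqrt nQ. \tag{A.11}$$

The vector $w$ lies in a deterministic subspace of dimension at most $|H|+3=o(n)$, which contains the coordinate directions in $H$. By (A.1), the compression of $\bar X^T\bar X/n$ to this subspace is w.h.p. within $o(1)$ of the identity. Therefore
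$$\|y\|=\{1+o(1)\}\sqrt n\,\|w\|\le\{1+o(1)\}\sqrt nQ .$$
Comparing this with (A.11) proves (b).

Multiply $y-\sqrt nQ\,u/\|u\|$ by $X_H^T/n$. Since $\|X_H\|=O(\sqrt n)$ and $X_H^Ty/n$ is within $o(Q)$ of $(v-\hat\beta)_H$, we obtain the expansion in (c) with $\theta=Q/(\sqrt n\|u\|)$. Lemma 3 gives the lower bound on $\theta$.

Finally, if $r=0$, the bound on $\|y\|$ together with (A.11) and (A.10) gives
$$\|\hat\beta_{H^c}\|_1/\|u\|\le\{1+o(1)\}\sqrt nQ\le\{1+o(1)\}\sqrt{2\Lambda}\,\|\hat\beta_{H^c}\|_1 .$$
Thus $1/\|u\|\le\{1+o(1)\}\sqrt{2\Lambda}$, which is the matching upper bound on $\theta$. ∎
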